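# EXISTENCE AND NONEXISTENCE OF MINIMIZERS FOR AUTONOMOUS MULTIPLE INTEGRALS WITH A VANISHING WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_\Omega a(u)h(\nabla u)\,dx$ in $W^{1,1}(\Omega)$ with prescribed trace $\varphi$. The weight $a\ge0$ is Borel, locally bounded and positive almost everywhere, but it may vanish at any rate. For simple integrals over monotone trajectories, with $a$ continuous, Marcelli proved that the minimum exists for every convex superlinear $h\ge 0$. We show that the corresponding statement fails on the disc, with $a$ and $\varphi$ smooth and $h$ convex of quadratic growth.

For $h(z)=|z|^2$ we prove that a unique minimizer exists for every such weight, with total variation bounded independently of the weight. Here $\varphi\in C^{0,\alpha}$ with $\alpha>1/2$, and $\Omega$ is either a bounded planar $C^2$ domain or a bounded domain of $\mathbb R^n$ whose boundary consists of finitely many disjoint spheres. The main tool is a bound for the area of the zero set of a harmonic function up to a flat boundary on which the function is only assumed nonnegative. This bound is linear in the doubling index.

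## 1. Introduction

Given a bounded domain $\Omega\subset\mathbb R^n$, consider the problem

$$\text{(P)}\qquad \text{minimize } F(u):=\int_\Omega a(u)\,h(\nabla u)\,dx,\qquad u\in W^{1,1}(\Omega),\quad u=\varphi \text{ on }\partial\Omega ,$$

where $h\ge 0$ is convex and superlinear. We assume that $a$ is a *weight*, that is, a locally bounded Borel function $a:\mathbb R\to[0,+\infty)$ which is positive almost everywhere. Near the zeros of $a$, a bound on $F(u)$ gives no control of $\int|\nabla u|$.

In dimension one, Marcelli [13] singled out these integrands as lying outside the existence theories of Clarke [6] and Cellina [4] for slow growth. She proved that, for continuous $a$, the minimum among nondecreasing trajectories exists for every positive mean slope [13, Corollary 16, Example 5, Remark 8]. If $h(0)=0$ the constraint is immaterial, since a trajectory can be replaced by its truncated running maximum. Free one-dimensional problems were studied further in [7].

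We ask whether this theorem persists for multiple integrals. The question does not seem to have been considered. The $W^{1,1}$ minima of Boccardo, Croce and Orsina [3] concern weights that degenerate as $|u|\to\infty$, and there a lower order term makes the functional coercive in $W^{1,1}$.

The new difficulty is geometric. A monotone trajectory crosses each level once, whereas in higher dimension the total variation is the integral of the areas of the level sets. We obtain the following answer.

- For general $h$ the theorem fails. On the disc there are $a,\varphi\in C^\infty$, with $a$ vanishing at a single point, and a convex $h\in C^1$ of quadratic growth with $h(0)=0$, such that (P) has no solution (Theorem 13).
- For $h(z)=|z|^2$ it holds, with no restriction on how $a$ vanishes. If $\varphi\in C^{0,\alpha}(\partial\Omega)$ with $\alpha>1/2$ and $\Omega$ satisfies (D) below, then (P) has exactly one minimizer $u$. Moreover $\int_\Omega|\nabla u|\le C(\Omega,\varphi)$ for all weights (Theorem 12).

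The assumption on the domain is:

**(D)** either $n=2$ and $\partial\Omega$ is of class $C^2$, or $n\ge 2$ and $\partial\Omega$ is a finite union of disjoint spheres.

The range $\alpha>1/2$ is the Hölder range of Dirichlet's principle itself, and $W^{1,1}$ cannot be replaced by any $W^{1,p}$ with $p>1$ (Examples 1 and 2). We do not treat other domains when $n\geq 3$.

For $h(z)=|z|^2$ the candidate minimizer has the same level sets as a harmonic function. Its boundary values are an arbitrary increasing function of $\varphi$, so we need area estimates that hold up to the boundary and are uniform under such relabelings.

Interior bounds for zero sets, linear in the doubling index, go back to Donnelly and Fefferman [8]. Logunov, Malinnikova, Nadirashvili and Nazarov [12] proved them up to a $C^1$ boundary on which the function vanishes; see [5] for the homogeneous Neumann condition. In the plane, related results are Alessandrini's estimates for the length of level lines [1] and the Hayman–Wu theorem [9].

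Our Theorem 8 shows that, on a flat boundary, the homogeneous condition can be replaced by a sign condition, with no modulus of continuity entering the bound. The passage from bounded to large doubling index follows Logunov's hyperplane lemma [10], in the form used in [12]. Two other ingredients of [12] use the vanishing of the boundary values: the monotonicity of the frequency and the existence of boundary cubes without zeros. We replace the first by a moment inequality and the second by a count of zeros on vertical lines.

The moment inequality also deals with the sign changes of the data. At scale $d$, analytic continuation alone gives a doubling index of order $d^{-1}$, up to logarithms, which just fails even for Lipschitz $\varphi$. Monotonicity of the relabeling improves this to $d^{-1/2}$ (Lemma 10), and this gives the range $\alpha>1/2$.

Section 2 reduces the quadratic problem to an estimate for level sets, which is established in Sections 3 and 4. Section 5 contains the existence theorem and the counterexample. The lemmas are proved in Section 6. The Appendix lists the known facts (7.1)–(7.6) that we use.

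Throughout, $n\ge2$ and $m:=n-1$. Unless otherwise stated, the positive constants $c,C$ depend only on $n$.

## 2. An associated Dirichlet problem

Given a weight $a$, we use the classical Kirchhoff substitution
$$A(s):=\int_0^s\sqrt{a(\tau)}\,d\tau .$$
The function $A$ is locally Lipschitz and strictly increasing.

**Lemma 1.** *Let $w\in C^1(\Omega)\cap C(\overline\Omega)$ take values in $A(\mathbb R)$, and assume*
$$\int_{\mathbb R}\mathcal H^m(\Omega\cap\{w=A(s)\})\,ds<+\infty. \tag{1}$$
*Then $u_0:=A^{-1}\circ w\in W^{1,1}(\Omega)$, and for every Borel set $E\subset\mathbb R$*
$$\int_{\{u_0\in E\}}|\nabla u_0|\,dx=\int_E\mathcal H^m(\Omega\cap\{w=A(s)\})\,ds. \tag{2}$$

**Theorem 2.** *Let $\partial\Omega$ be of class $C^2$, $h(z)=|z|^2$, and $\varphi\in C^{0,\alpha}(\partial\Omega)$ with $\alpha>1/2$. If the harmonic extension $w$ of $A\circ\varphi$ satisfies (1), then $u_0=A^{-1}\circ w$ is the unique minimizer of (P).*

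*Proof.* Since $A\circ\varphi\in C^{0,\alpha}\subset H^{1/2}(\partial\Omega)$, we have $w\in W^{1,2}(\Omega)$. By Lemma 1, $u_0$ is admissible. Let $u$ be any admissible function, and let $u_k$ be its truncation at $\pm k$, with $k>\max|\varphi|$. The chain rule and Dirichlet's principle give
$$F(u)\ge\int_\Omega|\nabla A(u_k)|^2\,dx\ge\int_\Omega|\nabla w|^2\,dx=F(u_0).$$
Equality forces $A(u_k)=w$ for all such $k$, hence $u=u_0$. □

## 3. Zero sets under a sign condition on the boundary

Write $X=(x,t)\in\mathbb R^m\times\mathbb R$, and put
$$D(x,r):=B((x,0),r)\cap\{t>0\},\qquad D_r:=D(0,r).$$
For a half-ball $D$, let $\mathcal V(D)$ be the class of functions $v\not\equiv0$ that are harmonic in $D$ and continuous on $\overline D$. We always write $g:=v(\cdot,0)$ and $Z:=\{v=0\}\cap\{t>0\}$. Define
$$M(x,r):=r^{-n}\int_{D(x,r)}|v|,\qquad S(x,r):=\sup_{B((x,r),r/2)}|v|,\qquad N(x,r):=1+\log^+\frac{M(x,2r)}{S(x,r)} .$$
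We call $N$ the doubling index. The mean value property gives $S(x,r)\le CM(x,2r)$.

For a half-open dyadic cube $Q\subset\mathbb R^m$ of side $\ell$, put
$$r_Q:=2\sqrt n\,\ell,\qquad T(Q):=Q\times(\ell/2,\ell],\qquad \widehat Q:=Q\times(0,\ell].$$
If $x\in Q$, then $\widehat Q\subset D(x,r_Q)$, and the interior estimate (7.2) gives
$$\mathcal H^m(Z\cap T(Q))\le C\,N(x,r_Q)\,|Q|. \tag{3}$$

The next lemma controls the growth of $v$ whenever the sign of $g$ can be imitated by a polynomial.

**Lemma 3.** *There are $C_0\ge1$ and $0<\eta\le\min\{1/16,1/(eC_0)\}$, depending only on $n$, with the following property. Let $v\in\mathcal V(D_1)$ satisfy $\int_{D_1}|v|+\int_{|y|<1/2}|g|\le1$, and let $k\ge1$ be an integer. Assume that there is a polynomial $p(y)=\sum_{|\beta|\le k}p_\beta y^\beta$ such that*
$$\sum_\beta|p_\beta|\le2^k,\qquad \int_{|y|<1/2}\frac{p\,g-|g|}{(|y|^2+r^2)^{n/2+k}}\,dy\ge0\quad\text{for all }r>0. \tag{4}$$
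*Then*
$$M(0,R)\le(C_0R)^{2k+1}\big(1+r^{-2k-1}S(0,r)\big)\qquad\text{for }0<r\le R\le\eta. \tag{5}$$
*If moreover $M(0,\eta)\ge e^{-2k}$, then*
$$S(0,r)\ge r^{2k+1}\quad\text{and}\quad N(0,r)\le Ck\qquad\text{for }0<r\le\eta/2. \tag{6}$$

When $g\ge0$ one can take $p=1$. This leads to the following statements.

**Lemma 4.** *Let $v\in\mathcal V(D(x,2r))$ with $g\ge0$. Then*

i) *$N(x',r')\le CN(x,r)$ whenever $|x'-x|\le3r/2$ and $0<r'\le r/4$;*

ii) *$M(x,2\eta r)\le Ce^{-cN(x,r)}M(x,2r)$.*

**Lemma 5.** *There is $t_1=t_1(n)\in(0,1/8)$ such that, for $v\in\mathcal V(D_2)$ with $g\ge0$, the number $\nu(x)$ of zeros of $v(x,\cdot)$ in $(0,t_1)$ satisfies*
$$\int_{|x|<5/4}\nu(x)\,dx\le CN(0,1).$$

**Lemma 6.** *If $v\in\mathcal V(D_2)$, $g\ge0$ and $N(0,1)\le\lambda$, then $\mathcal H^m(Z\cap D_1)\le C(n,\lambda)$.*

Put $N^*(Q):=\sup\{N(x,r):x\in Q,\ 0<r\le r_Q\}$. This quantity does not increase on passing to subcubes.

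**Lemma 7.** *There are $\lambda_0\geq 1$ and $J\in\mathbb N$, depending only on $n$, with the following property. Suppose that $v\in\mathcal V(D(x,2r_Q))$ with $g\ge0$ for every $x\in Q$, and that $\lambda_0\le N^*(Q)<+\infty$. Then some dyadic subcube $q$, lying $J$ generations below $Q$, satisfies $N^*(q)\le N^*(Q)/2$.*

**Theorem 8.** *If $v\in\mathcal V(D(x,2r))$ and $g\ge0$, then*
$$\mathcal H^m(Z\cap D(x,r))\le C\,N(x,r)\,r^m .$$

*Proof.* We may take $x=0$ and $r=1$. Put $N:=N(0,1)$, and let $\ell_0$ be the largest dyadic length with $2\sqrt n\,\ell_0\le1/4$. By (7.2), the part of $Z\cap D_1$ above height $\ell_0$ has area at most $CN$.

Let $\mathcal Q$ consist of the dyadic cubes of side $\ell_0$ that meet $\{|x|<1\}$, together with all their dyadic subcubes. By Lemma 4 i), $N^*\le CN$ on $\mathcal Q$.

The maximal cubes of $\mathcal Q$ with $N^*\le\lambda_0$ are disjoint. For each of them, Lemma 6 gives $\mathcal H^m(Z\cap\widehat Q)\le C|Q|$. Together they contribute at most $C$.

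The rest is covered by the sets $T(Q)$ with $Q$ in one of the families
$$\mathcal F_i:=\{Q\in\mathcal Q:\ 2^i\lambda_0<N^*(Q)\le2^{i+1}\lambda_0\},\qquad i\ge0 .$$
For $Q\in\mathcal F_i$, let $q(Q)$ be given by Lemma 7. If $x\in q(Q)$, then $Q$ is one of the $J$ nearest ancestors of the largest cube of $\mathcal Q$ that contains $x$ and has $N^*\le2^i\lambda_0$. Thus the cubes $q(Q)$, $Q\in\mathcal F_i$, overlap at most $J$ times, and
$$\sum_{Q\in\mathcal F_i}|Q|=2^{Jm}\sum_{Q\in\mathcal F_i}|q(Q)|\le C.$$
By (3), the family $\mathcal F_i$ contributes at most $C2^i$. It is empty unless $2^i\le CN$, so summing over $i$ proves the theorem. □

*Remark 1.* The sign condition cannot be dropped. For $v=t+e^{-Kt}\sin Kx_1$, the index $N(0,1)$ stays bounded as $K\to\infty$. However, $v$ changes sign at least $cK$ times along each unit segment in the direction $x_1$ at height less than $(\log K)/(2K)$. Hence $\mathcal H^m(Z\cap D_1)\ge c\log K$.

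## 4. Level sets for Hölder boundary data

In this section $\Gamma:\mathbb R\to\mathbb R$ is continuous and strictly increasing, with $\Gamma(0)=0$. No constant depends on $\Gamma$.

**Lemma 9.** *Let $\partial\Omega$ be smooth, let $B\Subset\Omega$ be a ball, and let $\varphi\in C(\partial\Omega)$ be nonconstant. There is $C=C(\Omega,B,\varphi)$ such that, for every $s\in[\min\varphi,\max\varphi]$, the harmonic extension $w$ of $\Gamma(\varphi-s)$ satisfies*
$$C^{-1}\int_\Omega|w|\le\int_{\partial\Omega}|w|\le C\sup_B|w| .$$

For the next lemma, let $R_*:=10\sqrt n$, $L\ge1$ and $\alpha\in(0,1]$. We consider functions $v\in\mathcal V(D_{R_*})$ such that
$$\begin{gathered} g=\kappa\,\Gamma(\psi),\qquad L^{-1}\le\kappa(y)\le L,\qquad|\psi(y)-\psi(y')|\le L|y-y'|^\alpha,\\ \int_{D_{R_*}}|v|+\int_{|y|<R_*}|g|\le L,\qquad S(0,1)\ge L^{-1}.\end{gathered} \tag{7}$$

**Lemma 10.** *Assume (7). If $x\in[-1,1]^m$, $0<d\le1/4$ and $|\psi(x)|\ge2Ld^\alpha$, then*
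$$N(x,r)\le C(n,L)\,d^{-1/2}\log^2(1/d)\qquad\text{for } d/6\le r\le2\sqrt n .$$

**Theorem 11.** *Let $\Omega$ satisfy (D), let $\varphi\in C^{0,\alpha}(\partial\Omega)$ be nonconstant, with $0<\alpha\le1$, and let $\gamma>1/(2\alpha)$. There is $C=C(\Omega,\varphi,\alpha,\gamma)$ such that, for every continuous strictly increasing $A:\mathbb R\to\mathbb R$, the harmonic extension $w$ of $A\circ\varphi$ satisfies*
$$\mathcal H^m(\Omega\cap\{w=A(s)\})\le C\int_{\partial\Omega}|\varphi-s|^{-\gamma}\,d\mathcal H^m\qquad\text{for all }s\in\mathbb R. \tag{8}$$

*Proof.* Here the constants may depend on $\Omega,\varphi,\alpha,\gamma$.

By Koebe's theorem, a bounded planar $C^2$ domain is conformally equivalent to a bounded domain whose boundary consists of disjoint circles. The map is bi-Lipschitz by the Kellogg–Warschawski theorem [14]. So we may assume that $\partial\Omega$ consists of spheres.

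We may also assume that $s\in[\min\varphi,\max\varphi]$, since otherwise the level set is empty, and that the integral in (8) is finite. For such $s$ this integral is bounded below by a positive constant.

Let $w_s$ be the positive multiple of $w-A(s)$ with $\int_{\partial\Omega}|w_s|=1$. Its boundary values have the form $\Gamma(\varphi-s)$. By Lemma 9 and (7.2), its zero set has bounded area in each fixed compact subset of $\Omega$. By compactness of $\partial\Omega$, it suffices to prove the estimate in a neighborhood of each $\xi\in\partial\Omega$, chosen independently of $A$ and $s$.

Choose a Möbius map $\Psi$, regular on $\overline{D_{R_*}}$, with $\Psi(0)=\xi$, that sends $D_{R_*}$ into $\Omega$ and its flat boundary into $\partial\Omega$. Let $|\Psi'|$ be its conformal factor. The Kelvin transform
$$v:=|\Psi'|^{(n-2)/2}\,w_s\circ\Psi$$
is harmonic. By Lemma 9 it satisfies (7), with $\psi=\varphi\circ\Psi-s$ and with $L$ independent of $A$ and $s$. Put
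$$d(x):=\min\Big\{\frac14,\Big(\frac{|\psi(x)|}{2L}\Big)^{1/\alpha}\Big\}.$$
Then $d>0$ almost everywhere, and $g$ does not change sign on $\{|y-x|\le d(x)\}$.

Consider the dyadic cubes of side at most $1$ in $[-1,1)^m$. Call $Q$ *terminal* if $d(x)\ge3r_Q$ for some $x\in Q$. Let $\mathcal Q$ be the family of cubes not strictly contained in a terminal cube. Looking at the parent of $Q$, or using $d\le 1/4$ if $Q$ has side $1$, we find
$$d(x)<6r_Q\qquad\text{for all }x\in Q\in\mathcal Q. \tag{9}$$

For $Q\in\mathcal Q$, let $W_Q:=\widehat Q$ if $Q$ is terminal, and $W_Q:=T(Q)$ otherwise. These sets cover $[-1,1)^m\times(0,1]$. For every $x\in Q$,
$$\mathcal H^m(Z\cap W_Q)\le CN(x,r_Q)|Q| .$$
This follows from Theorem 8, applied to $v$ or $-v$, if $Q$ is terminal, and from (3) otherwise. We apply Lemma 10, using (9), and average over $x\in Q$:
$$\mathcal H^m(Z\cap W_Q)\le C\int_Qd^{-1/2}\log^2(1/d)\,dx .$$
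By (9), each $x$ lies in at most $C\log(1/d(x))$ cubes of $\mathcal Q$. Since $\alpha\gamma>1/2$, we conclude that
$$\mathcal H^m\big(Z\cap([-1,1)^m\times(0,1])\big)\le C\int_{[-1,1]^m}d^{-1/2}\log^3(1/d)\,dx\le C\int_{[-1,1]^m}|\psi|^{-\gamma}dx .$$
Transporting this estimate by $\Psi$ completes the proof. □

## 5. Existence and nonexistence of the minimum

**Theorem 12.** *Let $\Omega$ satisfy (D), $h(z)=|z|^2$, and $\varphi\in C^{0,\alpha}(\partial\Omega)$ with $1/2<\alpha\le1$. For every weight $a$, problem (P) has a unique minimizer $u$, and $u\in C(\overline\Omega)$.*

*Moreover, for each $\gamma\in(1/(2\alpha),1)$ there is a constant $C=C(\Omega,\varphi,\alpha,\gamma)$, independent of $a$, such that*
$$\int_\Omega|\nabla u|\,dx\le C,\qquad \int_{\{u\in E\}}|\nabla u|\,dx\le C|E|^{1-\gamma}\quad\text{for all Borel }E\subset\mathbb R .$$

*Proof.* If $\varphi$ is constant, the integral in (1) is zero and Theorem 2 applies. Otherwise we integrate (8) over $s\in E\cap[\min\varphi,\max\varphi]$, using
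$$\int_E|\tau-s|^{-\gamma}ds\le C|E|^{1-\gamma}\qquad\text{for all }\tau\in\mathbb R.$$
With $E=[\min\varphi,\max\varphi]$ this proves (1), so Theorem 2 applies. Both estimates then follow from (2). □

**Example 1.** The range of $\alpha$ cannot be enlarged, as Hadamard's classical construction shows. On the unit circle, $\varphi=\sum_j2^{-j/2}\cos2^j\theta$ belongs to $C^{0,1/2}$ but not to $H^{1/2}$. Hence $F\equiv+\infty$ already for $a\equiv1$.

**Example 2.** Let $\Omega$ be the unit ball, $\varphi=x_1$, $h(z)=|z|^2$ and $a(s)=e^{-1/s^2}$. The harmonic extension $w$ of $A\circ\varphi$ is odd in $x_1$ and positive for $x_1>0$. By Hopf's lemma, $\partial_1w(0)>0$. Using $w$ as a coordinate, we see that $|\nabla u|^p$ is integrable near the origin only if $a^{(1-p)/2}$ is integrable near $0$. So the minimizer belongs to no $W^{1,p}_{\rm loc}$ with $p>1$.

We now show that convexity and quadratic growth of $h$ are not enough.

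**Theorem 13.** *Let $\Omega$ be the unit disc and*
$$h(z)=\big((|z_1|-1)^+\big)^2+z_2^2 .$$
*There are $a\in C^\infty(\mathbb R)$, positive except at $0$, and $\varphi\in C^\infty(\partial\Omega)$ such that the infimum in (P) is finite and is not attained.*

*Proof.* Let $A$ be the odd function with $A(s)=\exp(-e^{1/s})$ for $s>0$, and put $a:=(A')^2$. The ratio $A'/A=s^{-2}e^{1/s}$ is decreasing on $(0,+\infty)$.

*(The boundary datum).* Fix $\zeta\in C_c^\infty(0,1)$, equal to $1$ on $[1/3,2/3]$ and monotone on either side. Fix a smooth, $1$-periodic, piecewise monotone function $\sigma$ with values in $[0,1/2]$, equal to $0$ near $0$ and to $1/2$ near $1/2$.

For $j\ge j_0$, with $j_0$ large, put
$$\varepsilon_j:=2^{-j^2},\qquad\lambda_j:=A(\varepsilon_j),\qquad I_j:=(2^{-j},2^{1-j}),\qquad\Sigma_j:=\Omega\cap(I_j\times\mathbb R).$$
For $(x,y)\in\Sigma_j$, write $\xi:=2^jx-1$ and $Y:=y/\sqrt{1-x^2}$. Let $\sigma_j(x):=\sigma(3\xi/\varepsilon_j)$ on the middle third of $I_j$, which contains $1/\varepsilon_j$ periods, and $\sigma_j:=0$ elsewhere. Define
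$$w_j:=A(\varepsilon_j\zeta(\xi))\,(Y+\sigma_j(x)),\qquad u_j:=A^{-1}(w_j).$$

In the coordinates $(x,Y)$, the smooth function $w_j$ has a bounded number of monotonicity intervals on each coordinate line. Since $A^{-1}$ is locally absolutely continuous, $u_j\in W^{1,1}(\Sigma_j)$. Also, $u_j$ vanishes near the vertical sides of $\Sigma_j$.

Let $\varphi:=u_j$ on $\partial\Omega\cap\partial\Sigma_j$, and $\varphi:=0$ on the rest of $\partial\Omega$. Over the outer thirds of $I_j$ we have $\varphi=\pm\varepsilon_j\zeta(\xi)$. Over the middle third we use
$$A^{-1}(\lambda_j\theta)=\frac1{\log(e^{1/\varepsilon_j}-\log\theta)}\in[\varepsilon_j/2,2\varepsilon_j]\qquad\text{for }\tfrac1{16}\le\theta\le\tfrac32. \tag{10}$$
Each derivative of positive order of this function of $\theta$ is $O(e^{-1/\varepsilon_j})$. Hence $\varphi$ and all its derivatives tend to zero as $x\to0^+$, so $\varphi\in C^\infty$. A smooth extension of $\varphi$ has finite energy.

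*(The energy of $u_j$).* Over the outer thirds, $|u_j|\le\varepsilon_j\zeta$. At points where $w_j\ne0$, the monotonicity of $A'/A$ gives
$$|\partial_xu_j|=\frac{A}{A'}(|u_j|)\,\frac{|\partial_xw_j|}{|w_j|}\le2^j\varepsilon_j\max|\zeta'|+C\varepsilon_j^2\le1 .$$
Over the middle third,
$$|\partial_xw_j|\le C\lambda_j\varepsilon_j^{-2},\qquad A'(u_j)\ge e^{1/(2\varepsilon_j)}|w_j|.$$
There $|\partial_xu_j|>1$ is possible only where $|Y+\sigma_j|\le C\varepsilon_j^{-2}e^{-1/(2\varepsilon_j)}$. Therefore
$$\int_{\Sigma_j}a(u_j)h(\nabla u_j)\le\int_{\Sigma_j}(\partial_yw_j)^2+\lambda_j^2\delta_j,\qquad\delta_j:=C\varepsilon_j^{-6}e^{-1/(2\varepsilon_j)}. \tag{11}$$

*(Nonexistence).* Suppose that $u$ is a minimizer, and let $\vartheta(x):=\operatorname{dist}(x,\mathbb R\setminus\bigcup_jI_j)$. For $j_0$ large, $|\varphi|\le\vartheta$ on $\partial\Omega$. Moreover $h(\pm\nabla\vartheta)=0$. Truncation between $-\vartheta$ and $\vartheta$ therefore gives another minimizer, and we may assume $|u|\le\vartheta$.

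Then $u$ has zero trace on the vertical sides of each $\Sigma_j$. Consequently its energy in $\Sigma_j$ is at most that of $u_j$.

Put $w:=A(u)$. On almost every vertical chord of $\Sigma_j$, the difference $w-w_j$ vanishes at both ends and $\partial_yw_j$ is constant. By (11),
$$\int_{\Sigma_j}(\partial_yw-\partial_yw_j)^2=\int_{\Sigma_j}(\partial_yw)^2-\int_{\Sigma_j}(\partial_yw_j)^2\le\lambda_j^2\delta_j .$$
So $|w-w_j|\le\lambda_j/16$ on the whole chord, except for $x$ in a set of measure at most $C\delta_j$.

Each period of $\sigma_j$ contains an interval on which $\sigma_j=0$ and one on which $\sigma_j=1/2$. Both have length at least $c\varepsilon_j^2$, which exceeds $C\delta_j$ for large $j$. For $Y\in(-3/8,-1/8)$, we have $w_j\le-\lambda_j/8$ on the first interval and $w_j\ge\lambda_j/8$ on the second.

By (10), for almost every such $Y$ the function $x\mapsto u(x,Y\sqrt{1-x^2})$ varies by at least $\varepsilon_j$ in each of the $1/\varepsilon_j$ periods. Thus $\int_{\Sigma_j}|\nabla u|\ge c$ for all large $j$. This contradicts $u\in W^{1,1}(\Omega)$. □

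## 6. Proofs of lemmas

Let $P_y(X):=c_nt\,|X-(y,0)|^{-n}$ be the Poisson kernel. If $v\in\mathcal V(D_b)$, then
$$v=\int_{|y|<b}g(y)P_y\,dy+v_0\quad\text{in }D_b, \tag{12}$$
where $v_0$ extends by odd reflection to a harmonic function in $B(0,b)$. On compact subsets of this ball, $|v_0|$ is bounded by a multiple of $\int_{D_b}|v|+\int_{|y|<b}|g|$.

For $\zeta\in C_c^\infty(B(0,b))$, Green's formula gives $\int_{D_b}v\,\Delta(t\zeta)=-\int g\,\zeta(\cdot,0)$. Consequently,
$$g\ge0\quad\Longrightarrow\quad\int_{|y|<7b/8}g\le Cb^{-1}\int_{D_b}|v|. \tag{13}$$

*Proof of Lemma 1.* On $A(\mathbb R)$, let $f:=(a\circ A^{-1})^{-1/2}$ where this is finite, and $f:=0$ elsewhere. Since $a>0$ almost everywhere, the substitution $\tau=A(s)$ gives
$$\int\chi(\tau)f(\tau)\,d\tau=\int\chi(A(s))\,ds$$
for every Borel function $\chi\ge0$. In particular $A^{-1}(\tau)=\int_0^\tau f$.

By the coarea formula, $\int_{\{u_0\in E\}}f(w)|\nabla w|$ equals the right side of (2). Thus $f(w)\nabla w\in L^1(\Omega)$ by (1). The functions $\int_0^w\min\{f,j\}$ converge uniformly to $u_0$, and their gradients converge in $L^1$ to $f(w)\nabla w$. Both assertions follow. □

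*Proof of Lemma 3.* Use (12) with $b=1/2$, so that $|v_0|\le C$ in $B(0,1/4)$. Let $r$ be smaller than a suitable dimensional constant, and put
$$\omega(y):=(|y|^2+r^2)^{-n/2-k},\qquad E:=\int_{|y|<1/2}|g|\,\omega,\qquad\Xi:=1+r^{-2k-1}S(0,r).$$

We first show that $E\le C^k\Xi$. In the variables $x$ and $\tau:=|x|^2+t^2$,
$$\frac{v-v_0}{c_nt}=U(x,\tau):=\int_{|y|<1/2}\frac{g(y)\,dy}{(|y|^2-2x\cdot y+\tau)^{n/2}} .$$
Hence, for $|\beta|\le k$,
$$\partial_x^\beta\partial_\tau^{k-|\beta|}U(0,r^2)=\pm2^{|\beta|}\prod_{i=0}^{k-1}\Big(\frac n2+i\Big)\int_{|y|<1/2}y^\beta g\,\omega . \tag{14}$$

By (7.5), $v/t$ extends holomorphically to the polydisc $|x_i|<cr$, $|\tau-r^2|<cr^2$, where it is bounded by $CS(0,r)/r$. The function $v_0/t$ is even in $t$. It is therefore a holomorphic function of $(x,\tau)$, bounded by $C$, in a fixed polydisc around the origin.

By Cauchy's inequalities, the left side of (14) is at most $k!\,C^k\Xi$ in absolute value. The product in (14) is at least $k!$, so every moment there is bounded by $C^k\Xi$. By (4),
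$$E\le\int_{|y|<1/2} p\,g\,\omega\le C^k\Xi .$$

Next we approximate $v$ by a single polynomial at all scales $R\ge r$. Let $\mathcal T$ denote the Taylor polynomial of degree $2k$ at the origin, and write $\|f\|_R:=R^{-n}\int_{D_R}|f|$. For $y\ne0$,
$$\|P_y-\mathcal TP_y\|_R\le C^kR^{2k+1}|y|^{-n-2k}. \tag{15}$$
If $|y|\ge4R$, this follows from (7.5) in $B(0,|y|/2)$, where $|P_y|\le C|y|^{1-n}$. If $|y|<4R$, estimate the terms separately: $\|P_y\|_R\le R^{1-n}$, and the Taylor term of degree $i\le 2k$ is at most $C^{i+1}R^i|y|^{1-n-i}$ on $D_R$.

For $|y|\le r\le R$ we use instead $\|P_y\|_R\le R^{1-n}\le R^{2k+1}r^{-n-2k}$. Together with (15), and with (7.5) for $v_0$, this shows that the harmonic polynomial
$$\Pi:=\mathcal Tv_0+\int_{r<|y|<1/2}g(y)\,\mathcal TP_y\,dy$$
satisfies
$$\|v-\Pi\|_R\le C^kR^{2k+1}(1+E)\le C^kR^{2k+1}\Xi\qquad\text{for }r\le R\le1/8. \tag{16}$$

Taking $R=2r$ and using the mean value property, we get $|\Pi|\le C^kr^{2k+1}\Xi$ on $B((0,r),r/2)$. By (7.6),
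$$|\Pi|\le C^k(R/r)^{2k}r^{2k+1}\Xi\le C^kR^{2k+1}\Xi\quad\text{on }D_R .$$
With (16), this proves (5). The constant $C_0$ does not depend on $\eta$, so we may decrease $\eta$ to have $C_0\eta\le1/e$.

Finally, if $M(0,\eta)\ge e^{-2k}$, then (5) with $R=\eta$ gives $\Xi\ge e$. Hence $S(0,r)\ge r^{2k+1}$. Then (5) with $R=2r$ gives $M(0,2r)\le2(2C_0)^{2k+1}S(0,r)$, which completes (6). □

*Proof of Lemma 4.* By (13), there is $c_0=c_0(n)$ such that Lemma 3 applies, with $p=1$ and every $k$, to any $v\in\mathcal V(D_1)$ with $g\ge0$ and $M(0,1)\le c_0$.

For i), normalize so that $x=0$, $r=1$ and $M(0,2)=1$, and put $N:=N(0,1)$. By (7.1),
$$S(x',r')\ge e^{-CN}\qquad\text{for }|x'|\le3/2,\quad\eta/4\le r'\le1/4.$$
This proves the claim for these radii, and it also gives $M(x',\eta/2)\ge e^{-CN}$. Thus (6) applies to $X\mapsto c\,v((x',0)+X/2)$ with some $k\le CN$. This proves the claim for $r'\le\eta/4$.

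For ii), normalize so that $x=0$, $r=1/2$ and $M(0,1)=c_0$, and put $N:=N(0,1/2)$. Then $S(0,1/2)\le Ce^{-N}$. By (7.1), applied with $B=B((0,\eta),\eta/2)$, it follows that $S(0,\eta)\le Ce^{-c_1N}$ for some $c_1=c_1(n)>0$. Inequality (5), with both radii equal to $\eta$, yields
$$M(0,\eta)\le e^{-2k-1}+C\,C_0^{2k+1}e^{-c_1N}.$$
Choose $k=1+\lfloor c_2N\rfloor$, with $c_2>0$ so small that $4c_2\log C_0\le c_1$. □

*Proof of Lemma 5.* Normalize so that $\int_{D_2}|v|=1$. Use (13) with $b=2$ and (12) with $b=7/4$. For fixed $|x|<5/4$,
$$f(\tau):=\frac{v(x,\sqrt\tau)}{\sqrt\tau}=U(\tau)+H(\tau),\qquad U(\tau):=c_n\int_{|y|<7/4}\frac{g(y)\,dy}{(|x-y|^2+\tau)^{n/2}} .$$
Since $v_0$ is odd in $t$, (7.5) provides dimensional constants $C_1,\tau_1$ such that $|H^{(k)}|\le k!\,C_1^k$ on $(0,\tau_1]$ for all $k\ge1$. We may assume $\tau_1\le\min\{1/(4C_1),1/64\}$. Put $t_1:=\sqrt{\tau_1/2}$.

Because $g\ge0$, the function $(-1)^kU^{(k)}$ is nonnegative and nonincreasing. The subset of $(0,\tau_1]$ where it exceeds $k!\,C_1^k$ is therefore an initial interval $I$, possibly empty. On $I$ we have $f^{(k)}\ne0$, so $f$ has at most $k$ zeros there. On the interval $I':=(0,\tau_1]\setminus I$ we have $|f^{(k)}|\le2\,k!\,C_1^k$.

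Suppose that $\nu(x)\ge2k$. Then $f$ has at least $k$ zeros in $I'\cap(0,\tau_1/2)$. In particular $I'\supset[\tau_1/2,\tau_1]$. The remainder formula for Lagrange interpolation gives $|f|\le2(C_1\tau_1)^k\le2^{-k}$ on $I'$. Consequently
$$\nu(x)\le2+C\log^-|v(x,t)|\qquad\text{for all }t\in[t_1,\sqrt2\,t_1].$$
Integrate in $(x,t)$ and apply (7.3). □

*Proof of Lemma 6.* Here constants may depend on $n$ and $\lambda$, but not on the large number $K$ chosen below, unless indicated. Put
$$G_\varepsilon:=\{(x,t):|x|<1+t,\ \varepsilon<t<t_1\},\qquad\mathcal A_\varepsilon:=\mathcal H^m(Z\cap G_\varepsilon).$$
By (7.2), $\mathcal A_\varepsilon$ is finite, and it suffices to bound it independently of $\varepsilon>0$.

Consider the dyadic cubes $Q$ of side $\ell\in(\varepsilon,t_1/(2K)]$ for which $T(Q)\cap G_\varepsilon$ contains a zero $(x_0,t_0)$ of $v$. By Lemma 4 i), $N(x_0,r)\le C$ for all $r\le1/4$. Hence (3) gives $\mathcal H^m(Z\cap T(Q))\le C\ell^m$.

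Moreover, each of the sets $\{v>0\}$ and $\{v<0\}$ occupies volume at least $c\ell^n$ in
$$B((x_0,t_0),t_0/2)\subset3Q\times[\ell/4,2\ell].$$
Indeed, the harmonic functions on $D_2$ with $M(0,2)\le C$, $S(0,1)=1$ and $v(0,1)=0$ form a compact family for locally uniform convergence. Each of them takes both signs in $B((0,1),1/2)$.

Define
$$E_Q:=\{x\in3Q:\ v(x,\cdot)\text{ has a zero in }[\ell/4,2K\ell)\},\qquad V_Q:=3Q\times(K\ell,2K\ell).$$
Suppose that $|E_Q|\le c'\ell^m$, with $c'$ small. Then, for each sign, there is a subset of $3Q$ of measure at least $c\ell^m$ above which $v$ keeps that sign throughout $V_Q$. The column $V_Q$ contains $\lfloor K/3\rfloor$ disjoint cubes of side $3\ell$. The relative isoperimetric inequality in each of them gives $\mathcal H^m(Z\cap V_Q)\ge cK\ell^m$.

Whether or not $|E_Q|\le c'\ell^m$, we therefore have
$$\mathcal H^m(Z\cap T(Q))\le C|E_Q|+\frac CK\,\mathcal H^m(Z\cap V_Q). \tag{17}$$

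For large $K$, the columns $V_Q$ lie in $G_\varepsilon$, and their overlap is bounded in terms of $n$ alone. Each point lies in at most $C\log K$ of the boxes $3Q\times[\ell/4,2K\ell)$. Hence $\sum_Q|E_Q|\le C\log K$ by Lemma 5.

The sets $T(Q)$ cover the part of $Z\cap G_\varepsilon$ below height $t_1/(4K)$. The remaining part has area at most $C(K)$, by (7.2). Summing (17), we obtain
$$\mathcal A_\varepsilon\le C(K)+\frac CK\,\mathcal A_\varepsilon .$$
Choosing $K\ge2C$ concludes the proof. □

*Proof of Lemma 7.* We follow the argument of [12, Lemma 7], with Lemma 4 in place of the monotonicity formula. Normalize so that $Q=[-1/2,1/2)^m$ and $M(0,2)=1$. Put $\lambda:=N^*(Q)$. Fix $i\in\mathbb N$, and choose $J$ so that $8r_q\le\eta^i$ for the cubes $q$ lying $J$ generations below $Q$.

Suppose that all these cubes satisfy $N^*(q)>\lambda/2$. By Lemma 4 i), $N(x,r)\ge c\lambda$ for $|x|<1/2$ and $\eta^i/2\le r\le1/2$. If $\lambda_0$ is large, $i$ applications of Lemma 4 ii) give
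$$M(x,\eta^i)\le e^{-c\lambda i}M(x,1)\le2^ne^{-c\lambda i}.$$

Let $\varepsilon:=\eta^i/2\le1/32$. By interior estimates, $|v|+|\nabla v|\le C\varepsilon^{-n-1}$ on the half-ball $(0,\varepsilon)+D_{1/2}$, and $|v|+|\nabla v|\le C\varepsilon^{-1}e^{-c\lambda i}$ on its flat boundary. By (7.4),
$$|v|\le C\varepsilon^{-n-1}e^{-c\lambda i}\quad\text{on }(0,\varepsilon)+D_{1/6}\supset B((0,\tfrac1{12}),\tfrac1{24}).$$

On the other hand, $N(0,1)\le\lambda$, so by (7.1) the supremum of $|v|$ on the last ball is at least $e^{-C\lambda}$. Hence $c\lambda i\le C\lambda+Ci$, with constants independent of $i$. This is false when $\lambda_0$ and $i$ are large dimensional constants. □

*Proof of Lemma 9.* The first inequality is the standard $L^1$ bound for Poisson integrals.

For the second, let $\sigma$ be the normalized surface measure. Put $g:=\Gamma(\varphi-s)$, and rescale $\Gamma$ so that $\int|g|\,d\sigma=1$. We claim that
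$$\Big|\int g\,d\sigma\Big|+\Big|\int g\varphi\,d\sigma\Big|\ge c(\Omega,\varphi)>0. \tag{18}$$
This is clear if $|\int g\,d\sigma|\ge1/2$. Otherwise $\int g^\pm\,d\sigma\ge1/4$.

Let $\theta:=\max\varphi-\min\varphi$. By symmetry we may assume $s\le\max\varphi-\theta/2$. The set $E:=\{\varphi\ge\max\varphi-\theta/4\}$ has positive measure. Since $g^+$ is a nondecreasing function of $\varphi$, we have $\int_Eg^+d\sigma\ge\sigma(E)/4$. As $g\,(\varphi-s)\ge0$ everywhere,
$$\int g\,(\varphi-s)\,d\sigma\ge\theta\,\sigma(E)/16,$$
and (18) follows.

If the second inequality failed, there would be normalized data $g_j$ whose harmonic extensions tend to zero on $B$. A subsequence of $g_j\sigma$ converges weakly to a measure, which is nonzero by (18). Its Poisson integral vanishes on $B$, and hence on $\Omega$. This is impossible, because a finite measure is determined by its Poisson integral. □

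*Proof of Lemma 10.* Here constants may depend on $n$ and $L$. Since $M(x,2r)\le Lr^{-n}$, it suffices to bound $S(x,r)$ from below.

We first prove, without using the structure of $g$, that
$$S(x,r)\ge\exp\big(-Cr^{-1}\log(2+1/r)\big)\qquad\text{for }0<r\le2\sqrt n . \tag{19}$$
By (7.1), we may assume $r\le1/2$. We may also assume $S(x,r)\le1$.

Let $|x'-x|\le r/4$, and use (12) with $b=R_*$. Note that
$$\big||x'-y|^2+\zeta^2\big|\ge(\operatorname{Re}\zeta)^2\qquad\text{for }\operatorname{Re}\zeta>0.$$
Together with (7.5) for $v_0$, this shows that $v(x',\cdot)$ extends holomorphically to the disc $\Delta:=\{|\zeta-2|<2-r/2\}$, with modulus at most $Cr^{-n}$. On the segment $I:=[3r/4,5r/4]$ its modulus is at most $S(x,r)$.

The harmonic measure of $I$ in $\Delta\setminus I$ is at least $c$ on the circle $|\zeta-r|=r/3$. Comparison with the Green function of $\Delta$ with pole at $r$ shows that it is at least $cr$ on $[3/2,5/2]$. By the two-constants theorem,
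$$\sup_{B((x,2),r/4)}|v|\le Cr^{-n}S(x,r)^{cr}.$$
The left side is at least $r^C$ by (7.1), and (19) follows.

Now put $\rho:=\sqrt d\le1/2$. For $r\ge\eta\rho/2$ the lemma follows from (19). For smaller $r$ we shall apply Lemma 3 to
$$\tilde v(X):=L^{-1}\rho^n\,v((x,0)+\rho X),$$
which satisfies the normalization required there. Tildes will denote the quantities associated with $\tilde v$.

Changing signs if necessary, assume $\delta:=\psi(x)>0$. Split $\{|y|<1/2\}$ into
$$E^-:=\{\psi(x+\rho y)\le0\},\qquad E^+:=\{\psi(x+\rho y)\ge\delta/2\},$$
and the remaining set $E^0$. Since $L\rho^{2\alpha}\le\delta/2$,
$$\{|y|<\rho\}\subset E^+,\qquad \operatorname{dist}(E^+,E^-)\ge\rho.$$
The monotonicity of $\Gamma$ gives $0\le\tilde g(y)\le L^2\tilde g(y')$ for $y\in E^0$ and $y'\in E^+$. Comparing with the points $|y'|<\rho$, we find that every positive radially decreasing function $\omega$ satisfies
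$$\int_{E^0}\tilde g\,\omega\le L^2\rho^{-m}\int_{E^+}\tilde g\,\omega. \tag{20}$$

By (7.6), there is a polynomial $q$ of degree at most $C/\rho$ that is within $1/2$ of $3\min\{1,\operatorname{dist}(\cdot,E^-)/\rho\}$ on $[-1,1]^m$. (If $E^-$ is empty, take $q=3$.) Let $j$ be the least integer with $4^j\ge3L^2\rho^{-m}$, and put $p:=2(q^{2j}-1)$. Then
$$p\le-1\ \text{ on }E^-,\qquad p\ge-2\ \text{ on }E^0,\qquad p\ge1+4^j\ \text{ on }E^+ .$$
By (20),
$$\int_{|y|<1/2}(p\,\tilde g-|\tilde g|)\,\omega\ \ge\ 4^j\int_{E^+}\tilde g\,\omega-3\int_{E^0}\tilde g\,\omega\ \ge\ 0 .$$

The degree of $p$ is at most $Cj/\rho$. By (7.6), the absolute values of its coefficients sum to at most $C^{j/\rho}$. Hence (4) holds for
$$k:=\lceil C_2\,\rho^{-1}\log(1/\rho)\rceil,$$
provided that $C_2=C_2(n,L)$ is large. After increasing $C_2$, (19) also gives
$$\tilde M(0,\eta)\ge c\,\rho^nS(x,\eta\rho/2)\ge e^{-2k}.$$
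We conclude from (6) that, for $d/6\le r\le\eta\rho/2$,
$$S(x,r)\ge\tilde S(0,r/\rho)\ge(r/\rho)^{2k+1}\ge\exp\big(-Cd^{-1/2}\log^2(1/d)\big).\qquad\square$$

## 7. Appendix: Known estimates for harmonic functions and polynomials

Let $O\subset\mathbb R^n$ be a bounded domain, $B\Subset O$ a ball and $K\subset O$ a compact set. Let $v$ be harmonic in $O$, with $\int_O|v|\le1$ and $\sup_B|v|\ge e^{-N}$, where $N\ge1$. Then, with $C=C(O,B,K)$,
$$\sup_{B(X,r)}|v|\ge(r/C)^{CN}\qquad\text{for }X\in K,\ 0<r<\operatorname{dist}(K,\partial O), \tag{7.1}$$
$$\mathcal H^{n-1}(\{v=0\}\cap K)\le CN, \tag{7.2}$$
$$\int_K\log^-|v|\le CN. \tag{7.3}$$
Estimate (7.1) is the usual consequence of the three-ball inequality and the monotonicity of the interior doubling index. Estimate (7.2) is the Donnelly–Fefferman bound [8], [12, Lemma 6]. Estimate (7.3) follows by integrating the sublevel set estimate of [11, Lemma 4.2]. For the last two, one covers $K$ by small balls or cubes, on which the doubling index is at most $CN$ by (7.1).

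**(7.4)** (Quantitative Cauchy uniqueness, [12, Lemma 2].) Let $v\in C^1(\overline{D_1})$ be harmonic, with $|v|,|\nabla v|\le1$ in $D_1$ and $|v|,|\partial_tv|\le\varepsilon\le1$ on the flat boundary. Then $|v|\le C\varepsilon^{c}$ in $D_{1/3}$.

**(7.5)** (See [2].) Let $v$ be harmonic in $B(0,b)$, with $|v|\le1$. The homogeneous term of degree $j$ of its Taylor series is bounded by $C(j+1)^n(|X|/b)^j$ for $X\in\mathbb R^n$, and the sum of these terms converges to $v$ in $B(0,b)$. Moreover, $v$ extends holomorphically, with $|v|\le C$, to the ball of radius $cb$ in $\mathbb C^n$.

**(7.6)** (Classical polynomial estimates, in at most $n$ variables.) If a polynomial of degree at most $k$ is bounded by $1$ on the unit ball, then the absolute values of its coefficients sum to at most $C^k$. In particular it is bounded by $(CR)^k$ on the ball of radius $R\ge1$. By Jackson's theorem, a $\Lambda$-Lipschitz function on $[-1,1]^m$ is uniformly within $C\Lambda/k$ of a polynomial of degree at most $k$, for every $k\ge1$.

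## References

Statement numbers for [11] and [12] refer to the arXiv versions.

[1] G. Alessandrini, *The length of level lines of solutions of elliptic equations in the plane*, Arch. Rational Mech. Anal. **102** (1988), 183–191.

[2] S. Axler, P. Bourdon and W. Ramey, *Harmonic Function Theory*, 2nd ed., Springer, New York, 2001.

[3] L. Boccardo, G. Croce and L. Orsina, *$W^{1,1}_0$ minima of noncoercive functionals*, Rend. Lincei Mat. Appl. **22** (2011), 513–523.

[4] A. Cellina, *The classical problem of the calculus of variations in the autonomous case: relaxation and Lipschitzianity of solutions*, Trans. Amer. Math. Soc. **356** (2004), 415–426.

[5] X. Chen and X. Yang, *The sharp measure upper bound of the nodal sets of Neumann Laplace eigenfunctions on $C^{1,1}$ domains*, arXiv:2412.16911.

[6] F. H. Clarke, *An indirect method in the calculus of variations*, Trans. Amer. Math. Soc. **336** (1993), 655–673.

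[7] G. Cupini, M. Guidorzi and C. Marcelli, *Existence of minimizers of free autonomous variational problems via solvability of constrained ones*, Ann. Inst. H. Poincaré Anal. Non Linéaire **26** (2009), 1183–1205.

[8] H. Donnelly and C. Fefferman, *Nodal sets of eigenfunctions on Riemannian manifolds*, Invent. Math. **93** (1988), 161–183.

[9] W. K. Hayman and J.-M. G. Wu, *Level sets of univalent functions*, Comment. Math. Helv. **56** (1981), 366–403.

[10] A. Logunov, *Nodal sets of Laplace eigenfunctions: polynomial upper estimates of the Hausdorff measure*, Ann. of Math. **187** (2018), 221–239.

[11] A. Logunov and E. Malinnikova, *Quantitative propagation of smallness for solutions of elliptic equations*, Proceedings of the International Congress of Mathematicians, Rio de Janeiro, 2018; arXiv:1711.10076.

[12] A. Logunov, E. Malinnikova, N. Nadirashvili and F. Nazarov, *The sharp upper bound for the area of the nodal sets of Dirichlet Laplace eigenfunctions*, Geom. Funct. Anal. **31** (2021), 1219–1244; arXiv:2104.09012.

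[13] C. Marcelli, *Necessary and sufficient conditions for optimality of nonconvex, noncoercive autonomous variational problems with constraints*, Trans. Amer. Math. Soc. **360** (2008), 5201–5227.

[14] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, Berlin, 1992.
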